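# On the Global Convergence of Broyden's Method Without Special Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Powell's hybrid method for $F(x)=0$ protects Broyden's update by special iterations which keep the steps uniformly linearly independent. Moré and Trangenstein asked whether its two convergence theorems survive when these iterations are omitted. We show that the termination theorem does, but that the limit need not be stationary, even for a quadratic diffeomorphism of the plane and an exact initial Jacobian. We then replace the dogleg step by the Levenberg–Marquardt step and prove global and $Q$-superlinear convergence from every nonsingular initial matrix, with no special iterations or restarts. This holds if $F'$ is Lipschitz continuous and $F$ is one-to-one with nonsingular Jacobian on a compact level set. The step-bound must obey mild restrictions on its growth and stay above $\delta/(k+1)$, where $\delta>0$ is arbitrary. Examples show that neither the nonsingularity nor this lower bound can simply be omitted.

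## 1. Introduction

Suppose that a zero of $F:R^n\to R^n$ is sought by a trust region method in which the Jacobian is replaced by matrices $J_k$ generated by Broyden's [1] update. The gradient of $\|F\|^2$ is then unknown, and a step may point uphill however short it is. Powell's [12] hybrid method meets this difficulty with special iterations, whose purpose is to sample $F$ in neglected directions. Later codes recompute the matrix by differences [9] or add coordinate probes [7]. Moré and Trangenstein [10] analyzed the hybrid method with special iterations, and in their Section 7 they asked whether its convergence theory holds without them.

In Section 3 we answer this question. Powell's termination theorem, which asserts that $J_k^TF(x_k)$ becomes arbitrarily small, remains true under its original hypotheses. The theorem that the limit is stationary becomes false.

Our main result, in Section 4, is that for regular problems the special iterations can nevertheless be dispensed with. The essential change is to minimize the linear model over the trust region, and not merely along Powell's dogleg path. We assume that $F'$ is Lipschitz continuous, we restrict the growth of the step-bound slightly, and we keep the step-bound above $\delta/(k+1)$ for some $\delta>0$. If $F$ is one-to-one with nonsingular Jacobian on a compact level set, then from any nonsingular $J_0$ the iterates converge to a zero $x^*$, and
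$$\|x_{k+1}-x^*\|=o(\|x_k-x^*\|).$$
Thus the convergence is $Q$-superlinear. The method evaluates $F$ once per iteration and never increases $\|F\|$. By comparison, the rate theorem of [10] needs special iterations, assumes that the iterates converge and that the trial steps tend to zero, and yields an $R$-superlinear rate.

The closest earlier results are those of Griewank [4] and of Li and Fukushima [6], who obtain global and superlinear convergence with derivative-free line searches; see also [3]. Their steps are parallel to $J_k^{-1}F(x_k)$. Hence, if this vector is too long, the update corrects $J_k$ in a direction where it is nearly singular. A trust region step is designed to avoid such directions, so this mechanism is not available to us. Jiang and Mokhtari [5] prove global rates for monotone equations with a different update. The general idea that trial steps can repair a model is used by Scheinberg and Toint [15] for interpolation methods, which still restore the geometry explicitly when the model gradient is small. Levenberg–Marquardt steps with Broyden updates have been tested numerically [16], but we know of no earlier global convergence theorem for this combination without some device that enforces the accuracy of $J_k$.

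Section 5 contains the main tool, a potential built on an invariant of Broyden's update. It takes the place of uniform linear independence, and it requires no bound on $J_k$ or $J_k^{-1}$. Section 6 examines the hypotheses by means of two examples.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle x,y\rangle=x^Ty$. For symmetric matrices, $G\ge H$ means that $G-H$ is positive semidefinite. The letter $C$ denotes positive constants, not always the same, which do not depend on the iteration indices.

## 2. The Hybrid Method

We use the setting of [10]. Let $D$ be an open set containing $x_0$, let $L=\{x\in D:\|F(x)\|\le\|F(x_0)\|\}$, and let $L_\Delta$ be the union of the closed balls of radius $\Delta>0$ centered in $L$. Our standing assumption is that
$$L_\Delta\subset D,\qquad F\in C^1(D),\qquad \|F'(x)\|\le\gamma\quad\text{for }x\in L_\Delta. \tag{2.1}$$

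Iteration $k$ starts with a point $x_k$, a nonsingular matrix $J_k$ and a step-bound $\Delta_k\in(0,\Delta]$. Put
$$F_k=F(x_k),\quad f_k=\|F_k\|,\quad g_k=J_k^TF_k,\quad \psi(x)=\tfrac12\|F(x)\|^2,\quad \Phi_k(p)=\tfrac12\|F_k+J_kp\|^2 .$$
The method stops if $F_k=0$, and all our statements concern runs in which this does not happen. A correction $p_k\ne0$ with $\|p_k\|\le\Delta_k$ is chosen, and we write
$$h_k=\|p_k\|,\quad u_k=p_k/h_k,\quad y_k=F(x_k+p_k)-F_k,\quad \pi_k=\Phi_k(0)-\Phi_k(p_k).$$
If $\psi(x_k+p_k)<\psi(x_k)$, the correction is *accepted* and $x_{k+1}=x_k+p_k$. Otherwise it is *rejected* and $x_{k+1}=x_k$. For a fixed $\rho\in(0,1)$, the iteration is *successful* if
$$\psi(x_k)-\psi(x_k+p_k)\ge\rho\pi_k. \tag{2.2}$$
In every case the matrix is updated by
$$J_{k+1}=J_k+\theta_k\,r_kp_k^T/h_k^2,\qquad r_k=y_k-J_kp_k. \tag{2.3}$$

The parameter $\theta_k$ prevents singularity. We have
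$$\tau_k:=\frac{\det J_{k+1}}{\det J_k}=1-\theta_k+\theta_k\chi_k,\qquad \chi_k:=\frac{\langle J_k^{-1}y_k,p_k\rangle}{h_k^2}. \tag{2.4}$$
Following [13] and [10, Section 3], fix $\sigma\in(0,1)$ and take $\theta_k=1$ if $|\chi_k|\ge\sigma$. Otherwise take $\theta_k=(1-\sigma\operatorname{sign}\chi_k)/(1-\chi_k)$, where $\operatorname{sign}0=1$, so that $\tau_k=\sigma\operatorname{sign}\chi_k$. Then
$$|\theta_k-1|\le\sigma,\qquad |\tau_k|\ge\sigma,\qquad \tau_k\le\chi_k\ \text{ if }\chi_k<0. \tag{2.5}$$

In Powell's method $p_k$ is the *dogleg step*. It equals $p_k^N=-J_k^{-1}F_k$ if $\|p_k^N\|\le\Delta_k$. Otherwise it is the point of norm $\Delta_k$ on the broken line from $0$ through $\hat p_k=-(\|g_k\|/\|J_kg_k\|)^2g_k$ to $p_k^N$. With constants $\mu\ge1$ and $0<\rho_1\le\rho_2<1$, the new step-bound satisfies
$$\Delta_{k+1}\in[\Delta_k,\mu\Delta_k]\ \text{ after a success},\qquad \Delta_{k+1}\in[\rho_1\Delta_k,\rho_2\Delta_k]\ \text{ otherwise}. \tag{2.6}$$

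When special iterations are inserted so that $\{u_k\}$ is uniformly linearly independent, (2.1) implies the following two assertions [10, Theorems 4.1 and 4.2]. The first is due to Powell [12].

(I) *For each $\epsilon>0$ there is a $k$ with $\|g_k\|<\epsilon$.*

(II) *If $\{x_k\}$ converges to $x^*\in D$, then $F'(x^*)^TF(x^*)=0$.*

The question in [10] is whether (I) and (II) hold without special iterations. From now on none are performed.

## 3. The Dogleg Step

We need two properties of the dogleg step:
$$\pi_k\ge\tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/\|J_k\|^2\}, \tag{3.1}$$
$$p_k=-\Delta_kg_k/\|g_k\|\quad\text{if }\ \Delta_k<\|g_k\|/\|J_k\|^2. \tag{3.2}$$
The first follows from [10, (4.12)]. The second holds because both $\hat p_k$ and $p_k^N$ have norm at least $\|g_k\|/\|J_k\|^2$.

The obstacle to proving (I) is that $\{J_k\}$ is no longer known to be bounded. The first part of the following proof is in the spirit of Powell's [14] treatment of growing matrices.

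**THEOREM 3.1.** *Let $F$ satisfy (2.1), and consider the hybrid method with dogleg steps, the rule (2.6), and no special iterations. The $\theta_k$ may be any numbers such that $|\theta_k-1|\le\sigma<1$ and $J_{k+1}$ is nonsingular. Then assertion* (I) *holds.*

*Proof.* Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$, and set
$$M_k=\max_{j\le k}\|J_j\|_F^2,\qquad b_k=\epsilon/M_k,\qquad t_k=\min\{\Delta_k,b_k\}.$$
By (3.1), a successful iteration reduces $\psi$ by at least $\rho\epsilon t_k/2$. Thus the sum of $t_k$ over the successful iterations is finite. Now consider
$$\phi_k=\int_0^{\Delta_k}\min\{1,b_k/s\}\,ds .$$
The integrand is nonincreasing in $s$ and in $k$, and it equals $t_k/\Delta_k$ at $s=\Delta_k$. Hence $\phi_{k+1}\le\phi_k+(\mu-1)t_k$ after a success, and $\phi_{k+1}\le\phi_k-(1-\rho_2)t_k$ otherwise. Since $\phi_k\ge0$,
$$\sum_{k=0}^\infty t_k<\infty. \tag{3.3}$$

We next prove that $\{J_k\}$ is bounded. Let $\Gamma=\gamma(1+\sigma)/(1-\sigma)$. Because $J_{k+1}u_k=(1-\theta_k)J_ku_k+\theta_ky_k/h_k$ and $\|y_k\|\le\gamma h_k$, we have $\|J_{k+1}u_k\|\le\max\{\Gamma,\|J_ku_k\|\}$. For a unit vector $u$ define
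$$Y(J,u)=\|J\|_F^2-\min\{\Gamma,\|Ju\|\}^2=\|J(I-uu^T)\|_F^2+\max\{0,\|Ju\|^2-\Gamma^2\},$$
and let $Y_k=Y(J_k,u_k)$. The second expression shows that $Y(J_{k+1},u_k)\le Y_k$. The first then gives
$$Y_{k+1}-Y_k\le\min\{\Gamma^2,\ 2\Gamma\|J_{k+1}\|\omega_k\},\qquad \omega_k=\min_\pm\|u_{k+1}\pm u_k\|. \tag{3.4}$$

Suppose that $\Delta_k<b_k$ and $\Delta_{k+1}<b_{k+1}$. By (3.2), $u_k$ is parallel to $g_k$ and $u_{k+1}$ is parallel to $g_{k+1}$. In the sum
$$g_{k+1}=J_{k+1}^TF_k+J_{k+1}^T(F_{k+1}-F_k),$$
the first term is parallel to $u_k$ by (2.3), and the second has norm at most $\gamma\|J_{k+1}\|t_k$. Therefore
$$\omega_k\le2\gamma\|J_{k+1}\|t_k/\epsilon. \tag{3.5}$$
For all other $k$ we have $M_{k+1}(t_k+t_{k+1})\ge\epsilon$. In both cases (3.4) yields
$$Y_{k+1}-Y_k\le CM_{k+1}(t_k+t_{k+1}).$$
By (3.3) there is a $k_1$ such that $Y_k\le Y_{k_1}+M_N/2$ whenever $k_1\le k\le N$. It follows that $M_N\le M_{k_1}+\Gamma^2+M_N/2$, so $\{J_k\}$ is bounded.

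Now $\{b_k\}$ is bounded away from zero, and therefore $\Delta_k=t_k<b_k$ for large $k$. Thus $\sum\Delta_k<\infty$, the iterates converge to some $x^*\in L_\Delta$, and $\omega_k\to0$ by (3.5). With $A=F'(x^*)$ we have $\|y_k-Ap_k\|=o(h_k)$, and so (2.3) gives
$$\|(J_{k+1}-A)u_{k+1}\|\le\sigma\|(J_k-A)u_k\|+o(1).$$
Consequently $(J_k-A)u_k\to0$ and $\|r_k\|=o(\Delta_k)$. Hence $\psi(x_k+p_k)-\Phi_k(p_k)=o(\Delta_k)$, whereas $\pi_k\ge\epsilon\Delta_k/2$. All late iterations are therefore successful, which contradicts $\Delta_k\to0$. ∎

Theorem 3.1 says that Powell's stopping test is always met. The next example shows that it may be met at a point where the true gradient is large.

*Example 3.2.* Define $F:R^2\to R^2$ by
$$F(\xi_1,\xi_2)=(\zeta,\ 1-10\xi_2+4\zeta^2),\qquad\zeta=\xi_1+5\xi_2 .$$
This mapping has a polynomial inverse, so its level sets are compact, and $\det F'\equiv-10$. Use Powell's constants $\rho=0.1$, $\mu=2$, $\rho_1=\rho_2=0.5$, together with any $\sigma\le0.1$. Start from
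$$x_0=(0,\,0.1),\qquad\Delta_0=0.1,\qquad J_0=F'(x_0)=\begin{pmatrix}1&5\\4&10\end{pmatrix}.$$
Then $F_0=(0.5,1)$, $p_0=p_0^N=(0,-0.1)$ and $F(0)=(0,1)$. The actual reduction is $\pi_0/5$, so the iteration is successful and $\Delta_1\in[0.1,0.2]$. Also $\chi_0=2$, so $\theta_0=1$. We claim that for all $k\ge1$,
$$x_k=0,\qquad J_k=\begin{pmatrix}1&5\\c_k&0\end{pmatrix},\qquad\Delta_k<\frac{|c_k|}{1+c_k^2},\qquad \Delta_k\le 0.2, \tag{3.6}$$
where $c_1=4$ and $|c_k|=4\Delta_{k-1}$ for $k\ge2$.

The claim is true for $k=1$. If it holds for $k$, then $g_k=(c_k,0)$ and
$$\|p_k^N\|>1/|c_k|>|c_k|/(1+c_k^2)=\|\hat p_k\|>\Delta_k.$$
Hence $p_k=(s,0)$ with $|s|=\Delta_k$. Since $F(p_k)=(s,1+4s^2)$, the correction is rejected. The number $|\chi_k|=4\Delta_k/|c_k|$ equals $\Delta_1$ for $k=1$ and $\Delta_k/\Delta_{k-1}$ afterwards. Thus $\theta_k=1$ and $c_{k+1}=4s$. Finally,
$$\Delta_{k+1}\le\Delta_k<4\Delta_k/(1+16\Delta_k^2),$$
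which proves the claim.

The iterates therefore converge to $x^*=0$, although $F'(0)^TF(0)=(0,-10)$. So (II) is false without special iterations. The same induction applies whenever $\Delta_k/2\le\Delta_{k+1}\le\Delta_k$ for $k\ge1$, and thus a slower reduction of the step-bound is no remedy.

## 4. The Levenberg–Marquardt Step

We retain the acceptance rule and (2.2)–(2.5), but change the correction. Fix $\beta\in(0,1]$ and require that
$$(J_k^TJ_k+\lambda_kI)p_k=-g_k,\qquad\lambda_k\ge0,\qquad h_k\le\Delta_k,\qquad h_k\ge\beta\Delta_k\ \text{ if }\lambda_k>0. \tag{4.1}$$
For $\beta=1$ this defines the minimizer of $\Phi_k$ in the trust region. Smaller values allow the customary tolerance in the computation of $\lambda_k$; see [8]. If $m_k=F_k+J_kp_k$, then
$$J_k^Tm_k=-\lambda_kp_k,\qquad -\langle F_k,J_kp_k\rangle=\|J_kp_k\|^2+\lambda_kh_k^2,\qquad \pi_k=\tfrac12\|J_kp_k\|^2+\lambda_kh_k^2. \tag{4.2}$$
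In particular, $\|m_k\|\le f_k$ and $\|J_kp_k\|\le f_k$, and $m_k=0$ if and only if $\lambda_k=0$. Since $p_k$ minimizes $\Phi_k(p)+\lambda_k\|p\|^2/2$, we also have
$$\Phi_k(p_k)\le\Phi_k(p)\quad\text{whenever }\|p\|\le\beta\Delta_k. \tag{4.3}$$

Let $\delta\ge0$ and $\delta_k=\delta/(k+1)$. In place of (2.6) we assume that the positive step-bounds satisfy
$$\begin{aligned}
&\text{(a)}\quad \delta_k\le\Delta_k\le\Delta;\\
&\text{(b)}\quad \Delta_k\le\Delta_{k+1}\le\max\{\Delta_k,\mu h_k\}\ \text{ if iteration $k$ is successful};\\
&\text{(c)}\quad \max\{\Delta_{k+1},\Delta_{k+2}\}\le\max\{\rho_2\Delta_k,\delta_{k+1}\}\ \text{ if it is not.}
\end{aligned} \tag{4.4}$$
The condition on $\Delta_{k+2}$ says that a reduction is not undone at once. One way to meet it is to leave the step-bound unchanged at the first success after a failure. We call the resulting algorithm the *Levenberg–Marquardt–Broyden method*.

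**THEOREM 4.1.** *Let $F$ satisfy (2.1), and assume that*
$$\|F'(x+p)-F'(x)\|\le K\|p\|\quad\text{for }x\in L,\ \|p\|\le\Delta. \tag{4.5}$$
*Let $\{x_k\}$ be generated by the Levenberg–Marquardt–Broyden method from any nonsingular $J_0$. Suppose that for some $\alpha>0$ and all large $k$,*
$$\|F'(x_k)z\|\ge\alpha\|z\|\ \text{ for all }z,\qquad\|F_{k+1}-F_k\|\ge\alpha\|x_{k+1}-x_k\|. \tag{4.6}$$
*Then $\sum\|p_k\|<\infty$, and $\{x_k\}$ converges to a point $x^*\in D$. If $\delta>0$, then $F(x^*)=0$, we have $x_{k+1}=x_k-J_k^{-1}F_k$ for all large $k$, and the convergence is $Q$-superlinear.*

Condition (4.6) does not involve the matrices $J_k$, and it follows from standard assumptions on $F$.

**COROLLARY 4.2.** *Let $F$ satisfy (2.1) and (4.5), let $\delta>0$, and let $J_0$ be nonsingular. The Levenberg–Marquardt–Broyden method converges $Q$-superlinearly to a zero of $F$ in each of the following cases.*

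(a) *$L$ is compact, $F$ is one-to-one on $L$, and $F'$ is nonsingular on $L$.*

(b) *$F'$ is nonsingular on $L$, with $\|F'(x)^{-1}\|\le M$ there and $KM\Delta\le1$.*

(c) *$\{x_k\}$ converges to a point at which $F'$ is nonsingular.*

*Proof.* The first inequality in (4.6) is clear in each case. In cases (b) and (c) the second follows from
$$\|F_{k+1}-F_k-F'(x_k)(x_{k+1}-x_k)\|\le\tfrac12K\|x_{k+1}-x_k\|^2.$$
In case (a), suppose that $\|F(x)-F(z)\|/\|x-z\|$ tends to zero along a sequence of pairs of distinct points of $L$. Pass to a subsequence on which $x$, $z$ and $(x-z)/\|x-z\|$ converge. The limits of $x$ and $z$ coincide because $F$ is one-to-one. The Jacobian at this point then annihilates a unit vector, which is impossible. ∎

Case (c) restores (II) at nonsingular limits. Case (a) covers every twice continuously differentiable diffeomorphism of $R^n$ onto itself, for all $x_0$, all nonsingular $J_0$ and all $\Delta$. In particular it covers Example 3.2. It also covers every twice continuously differentiable $F$ with $\|F'(x)^{-1}\|$ bounded on $R^n$, since such a mapping is a diffeomorphism by Hadamard's theorem [11, Theorem 5.3.10].

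To prepare for the proof of Theorem 4.1, discard finitely many iterations, so that (4.6) holds for all $k$. This shifts the sequence $\{\delta_k\}$, which is harmless: we use only that it is nonincreasing, that $\sum\delta_k^{4/3}<\infty$, and that $\sum\delta_k=\infty$ if $\delta>0$. Multiplying $F$ and $J_k$ by $2/\alpha$, and $\lambda_k$ by $4/\alpha^2$, does not change the iterates. We may therefore take $\alpha=2$, and then $\gamma\ge2$. Put
$$A_k=F'(x_k),\qquad E_k=J_k-A_k,\qquad\epsilon_k=\|E_ku_k\|+Kh_k .$$
Then
$$F(x_k+p_k)=m_k+r_k,\qquad\|r_k\|\le\epsilon_kh_k,\qquad2-\epsilon_k\le\|J_ku_k\|\le\gamma+\epsilon_k. \tag{4.7}$$
In Section 5 we prove that, for all $N$,
$$\sum_{k<N}w_k\le C(1+S_N)^2,\qquad\text{where}\quad w_k=\frac{f_k}{1+\lambda_k}+\epsilon_k^2,\quad S_N=\sum_{k<N}h_k. \tag{4.8}$$
The next lemma goes in the opposite direction and bounds the steps in terms of $w_k$.

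**LEMMA 4.3.** *Under the assumptions of Theorem 4.1, normalized as above:*

(a) *if iterations $k$ and $k+1$ are successful, then $h_{k+1}^2\le C(f_k-f_{k+2})w_k$;*

(b) *if iteration $k$ is unsuccessful, then $\Delta_k^{2/3}\le Cw_k$.*

*Proof.* (a) Suppose first that $\lambda_k=0$. Then $f_k\le w_k$. Also $f_{k+1}^2\le(1-\rho)f_k^2$, so $f_k\le C(f_k-f_{k+2})$. By (4.6), $h_{k+1}\le\|F_{k+2}-F_{k+1}\|/2\le f_k$, and the result follows.

Now let $\lambda_k>0$. We claim that
$$\|y_k\|^2\le C[\psi(x_k)-\psi(x_{k+2})]. \tag{4.9}$$
Put $c=(1-\sigma)/8$ and $P=\psi(x_k)-\psi(x_{k+1})$. We may assume that $2P\le\rho c^2\|y_k\|^2$, for otherwise (4.9) is immediate. Then $2\pi_k\le c^2\|y_k\|^2$, and (4.2) gives $\|J_kp_k\|\le c\|y_k\|$ and $|\langle F_k,J_kp_k\rangle|\le c^2\|y_k\|^2$. Since $F_{k+1}=F_k+y_k$,
$$|\langle F_{k+1},J_kp_k\rangle|\le2c\|y_k\|^2,\qquad\langle F_{k+1},y_k\rangle=\tfrac12\|y_k\|^2-P\ge\tfrac12(1-c^2)\|y_k\|^2 .$$
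Because $J_{k+1}p_k=(1-\theta_k)J_kp_k+\theta_ky_k$ and $8c\le\theta_k\le2$, it follows that
$$\langle F_{k+1},J_{k+1}p_k\rangle\ge c\|y_k\|^2,\qquad\|J_{k+1}p_k\|\le3\|y_k\| .$$
Let $s=\beta c/9$. Then $\|sp_k\|\le\beta\Delta_{k+1}$, and (4.3) shows that
$$\pi_{k+1}\ge\Phi_{k+1}(0)-\Phi_{k+1}(-sp_k)\ge\tfrac12sc\|y_k\|^2.$$
Iteration $k+1$ is successful, so (4.9) follows.

We have $2h_k\le\|y_k\|$ by (4.6), and $\lambda_kh_k^2\le P/\rho$ by (4.2). Therefore
$$(1+\lambda_k)h_k^2\le C[\psi(x_k)-\psi(x_{k+2})]\le Cf_k(f_k-f_{k+2}).$$
Since $h_{k+1}\le\mu\Delta_k\le\mu h_k/\beta$, this proves (a).

(b) If $\epsilon_k^2\ge(1-\rho)/4$, the result holds because $\Delta_k\le\Delta$. Otherwise $\|J_ku_k\|^2>2$ by (4.7), and so $\pi_k\ge(1+\lambda_k)h_k^2$. The failure of (2.2) gives
$$(1-\rho)\pi_k<\langle m_k,r_k\rangle+\tfrac12\|r_k\|^2\le\|m_k\|\epsilon_kh_k+\tfrac18(1-\rho)h_k^2 .$$
Hence $(1-\rho)(1+\lambda_k)h_k\le2\|m_k\|\epsilon_k$. In particular $m_k\ne0$, so $\lambda_k>0$ and
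$$\Delta_k\le h_k/\beta\le Cf_k\epsilon_k/(1+\lambda_k)\le Cw_k^{3/2}.\qquad∎$$

*Proof of Theorem 4.1.* Let $\mathcal P$ be the set of $k$ such that iterations $k$ and $k+1$ are both successful. Let $\mathcal U_1$ consist of the unsuccessful $k$ with $\rho_2\Delta_k\le\delta_{k+1}$, and $\mathcal U_2$ of the other unsuccessful $k$.

Put $\tilde\Delta_k=\max\{\Delta_k,\Delta_{k+1}\}$. By (4.4), the difference $\tilde\Delta_{k+1}-\tilde\Delta_k$ is at most $\mu h_{k+1}$ for $k\in\mathcal P$, at most $-(1-\rho_2)\Delta_k$ for $k\in\mathcal U_2$, and at most zero for all other $k$. Thus, with all sums restricted to $k<N$,
$$(1-\rho_2)\sum_{\mathcal U_2}\Delta_k\le\Delta+\mu\sum_{\mathcal P}h_{k+1}.$$
If $k$ is unsuccessful, then $h_k$ and $h_{k+1}$ are at most $\Delta_k$. Every other step length, except possibly $h_0$, is of the form $h_{k+1}$ with $k\in\mathcal P$. Hence
$$S_N\le C\Big(1+\sum_{\mathcal P}h_{k+1}+\sum_{\mathcal U_1}\Delta_k\Big).$$

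The sequence $q_k=f_k-f_{k+2}+\delta_k^{4/3}$ is nonnegative and summable. By Lemma 4.3, $h_{k+1}^2\le Cq_kw_k$ on $\mathcal P$, and $\Delta_k^2=\Delta_k^{4/3}\Delta_k^{2/3}\le Cq_kw_k$ on $\mathcal U_1$. The Cauchy–Schwarz inequality and (4.8) now give, for any $k_1$,
$$S_N\le C+C\sum_{k<k_1}(q_kw_k)^{1/2}+C\Big(\sum_{k\ge k_1}q_k\Big)^{1/2}(1+S_N),$$
where $C$ does not depend on $k_1$ or $N$. Choose $k_1$ so that the coefficient of $1+S_N$ is at most $1/2$. Then $\{S_N\}$ is bounded. Consequently $\{x_k\}$ converges to some $x^*\in L_\Delta$, and (4.8) shows that $\epsilon_k\to0$.

Now let $\delta>0$. Since $\sum\Delta_k=\infty$ and $\sum h_k<\infty$, (4.1) implies that $\lambda_k=0$ infinitely often. Take such a $k$, so large that $\epsilon_j<\min\{\beta,1-\rho\}$ for all $j\ge k$. For these $j$, (4.7) gives $h_j\le\|J_jp_j\|\le f_j$. As $m_k=0$,
$$\|F(x_k+p_k)\|\le\epsilon_kh_k\le\epsilon_kf_k .$$
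Thus iteration $k$ is successful, and
$$h_{k+1}\le f_{k+1}\le\epsilon_kh_k<\beta\Delta_{k+1}.$$
This forces $\lambda_{k+1}=0$. By induction, $x_{j+1}=x_j-J_j^{-1}F_j$ and $f_{j+1}\le\epsilon_jf_j$ for all $j\ge k$. Hence $F(x^*)=0$. By (4.6), $F'(x^*)$ is nonsingular, so $f_j$ and $\|x_j-x^*\|$ are comparable for large $j$. The convergence is therefore $Q$-superlinear. ∎

## 5. A Substitute for Uniform Linear Independence

It remains to prove (4.8). We keep the assumptions and the normalization of Section 4.

The following observation motivates the argument. If $J_k$ is accurate along an accepted step, then $g_{k+1}$ is nearly parallel to $p_k$. The next correction is then close to a step of inverse iteration with $J_k^TJ_k$. So the corrections turn toward the directions in which $J_k$ is nearly singular, and there $J_k$ cannot be accurate. To measure this progress we need a quantity which is not disturbed by the update.

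Let $J$ be nonsingular, let $A$ satisfy $\|Az\|\ge2\|z\|$ for all $z$, and put $E=J-A$. To the pair $(J,A)$ we attach
$$G=J^TJ+E^TE,\qquad d=\frac{(\det G)^{1/2}}{|\det J|},\qquad\nu(z)=\|G^{-1/2}J^Tz\| .$$
Since $\|Jz\|^2+\|Ez\|^2\ge\|Az\|^2/2$, we have
$$G\ge I,\qquad\|G^{-1/2}J^T\|\le1,\qquad\|G^{-1/2}E^T\|\le1. \tag{5.1}$$

**LEMMA 5.1.** (a) *For all $z$, $\nu(z)\le\|z\|\le d\,\nu(z)$.*

(b) *Let $A'$ be another matrix with $\|A'z\|\ge2\|z\|$ for all $z$, and put $c=1+\|A'-A\|$. The quantities attached to $(J,A')$ satisfy $d'\le c^nd$ and $\nu'(z)\le c\,\nu(z)$.*

(c) *Let $\bar J=J+vu^T$ be nonsingular, where $\|u\|=1$. The quantities attached to $(\bar J,A)$ satisfy*
$$d\,\|G^{-1/2}u\|=\Big|\frac{\det\bar J}{\det J}\Big|\ \bar d\,\|\bar G^{-1/2}u\| .$$

*Proof.* The eigenvalues of $JG^{-1}J^T$ lie in $(0,1]$ and their product is $d^{-2}$. Each of them is therefore at least $d^{-2}$, which proves (a).

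The number $\langle z,Gz\rangle^{1/2}$ is the norm of $(Jz,Ez)$. It changes by at most $\|A'-A\|\|z\|$ when $A$ is replaced by $A'$. Since $G\ge I$ and $G'\ge I$, we obtain $c^{-2}G\le G'\le c^2G$, and (b) follows.

By the cofactor formula, $(\det G)\langle u,G^{-1}u\rangle$ is the determinant of the quadratic form $G$ restricted to the orthogonal complement of $u$. The forms $G$ and $\bar G$ agree on this subspace, which proves (c). ∎

Let $d_k$ and $\nu_k$ be attached to $(J_k,A_k)$. Our potential is
$$W_k=d_k\max\{\nu_k(F_k),\ \eta\ell_k\},\qquad \ell_k=\min\{\Delta_k,f_k\},\qquad\eta=\frac{\beta\sigma}{4\mu(\gamma+2)^2}.$$
Note that $W_k\ge f_k$ by Lemma 5.1(a), and that $\ell_{k+1}\le\mu\ell_k$.

**THEOREM 5.2.** *At every iteration, whether the correction is accepted or rejected,*
$$\log W_{k+1}\le\log W_k-\frac1{2(1+\lambda_k)}+C(\epsilon_k^2+h_k). \tag{5.2}$$

*Proof.* We omit the subscript $k$, and we let bars refer to the pair $(J_{k+1},A_k)$. Put $\bar W=\bar d\max\{\bar\nu(F_{k+1}),\eta\ell_{k+1}\}$. By Lemma 5.1(b) and (4.5), $W_{k+1}\le(1+Kh)^{n+1}\bar W$. It is therefore enough to prove that
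$$\log(\bar W/W)\le-\frac1{2(1+\lambda)}+C\epsilon^2. \tag{5.3}$$

From (4.2) we have $\lambda p^TJ^{-1}=-m^T$. Hence (2.4) gives
$$\chi\lambda=\lambda-\langle m,r\rangle/h^2,\qquad\tau\lambda=\lambda-\theta\langle m,r\rangle/h^2, \tag{5.4}$$
and then (2.3) yields
$$J^Tm=-\lambda p,\qquad\bar J^Tm=-\tau\lambda p. \tag{5.5}$$
By (2.3) and (4.7),
$$\|\bar Ju\|\le\|Ju\|+2\epsilon,\qquad\|\bar Eu\|\le3\epsilon. \tag{5.6}$$
Thus $\langle u,Gu\rangle$ and $\langle u,\bar Gu\rangle$ are at most $B^2$, where $B=\gamma+6\epsilon$. Consequently $a=\|G^{-1/2}u\|$ and $\bar a=\|\bar G^{-1/2}u\|$ lie in $[1/B,1]$. By Lemma 5.1(c) we may define
$$\kappa=d\,a\,h=|\tau|\,\bar d\,\bar a\,h .$$
Then (5.5) and $|\tau|\ge\sigma$ imply that
$$d\,\nu(m)=\kappa\lambda=\bar d\,\bar\nu(m),\qquad\bar d\,h\le\kappa B/\sigma. \tag{5.7}$$
The first relation is the invariance on which the proof rests.

Choose $\epsilon_0\in(0,1/4]$, depending only on $\gamma$ and $\sigma$, so that
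$$(B/\sigma)\big(2\sqrt{B\epsilon}+5\epsilon\big)\le1/4\qquad\text{for }\epsilon\le\epsilon_0. \tag{5.8}$$

*Case 1: $\epsilon\le\epsilon_0$.* By (4.1),
$$J^TF=-h(\lambda u+Gu-E^TEu).$$
Take the inner product with $-G^{-1}u$ and use (5.1). This gives
$$a\,\nu(F)\ge h(\lambda a^2+1-a\epsilon)\ge ha^2(\lambda+3/4),$$
and therefore
$$W\ge\kappa(\lambda+3/4). \tag{5.9}$$

We now show that
$$\bar d\,\bar\nu(F_{k+1})\le\kappa(\lambda+1/4). \tag{5.10}$$
If the correction is accepted, then $F_{k+1}=m+r$ and $\bar\nu(r)\le\epsilon h$. In this case (5.10) follows from (5.7) and (5.8).

If the correction is rejected, then $\|m+r\|^2\ge\|F\|^2=\|m\|^2+2\pi$. By (4.2) and (5.4), this implies
$$2\chi\lambda\le\epsilon^2-\|Ju\|^2<0 .$$
Thus $\chi<0$, and so $\tau\le\chi$ by (2.5). Using (5.6) and (4.7), we get
$$2\tau\lambda+\langle u,\bar Gu\rangle\le\epsilon^2-\|Ju\|^2+(\|Ju\|+2\epsilon)^2+9\epsilon^2\le4B\epsilon .$$
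Moreover $F_{k+1}=F=m-\bar Jp+\theta r$, and so by (5.5),
$$\bar J^TF=-h(\tau\lambda u+\bar Gu)+h\bar E^T\bar Eu+\theta\bar J^Tr .$$
Apply $\bar G^{-1/2}$ and use (5.1). We obtain
$$\bar\nu(F)\le h\big(\tau^2\lambda^2\bar a^2+2\tau\lambda+\langle u,\bar Gu\rangle\big)^{1/2}+5\epsilon h\le h\big(|\tau|\lambda\bar a+2\sqrt{B\epsilon}+5\epsilon\big).$$
Again (5.10) follows from (5.7) and (5.8).

For the second term in $\bar W$, note that $\ell\le h/\beta$ if $\lambda>0$, while $\ell\le\|F\|=\|Jp\|\le Bh$ if $\lambda=0$. Since $B\le\gamma+2$,
$$\bar d\,\eta\,\ell_{k+1}\le\kappa\,\eta\mu B^2/(\beta\sigma)\le\kappa/4 .$$
Together with (5.9) and (5.10), this gives
$$\frac{\bar W}{W}\le\frac{\lambda+1/4}{\lambda+3/4}\le1-\frac1{2(1+\lambda)},$$
which proves (5.3).

*Case 2: $\epsilon>\epsilon_0$.* By (4.2) and the Cauchy–Schwarz inequality,
$$\lambda h\le|\langle u,J^TF\rangle|\le\|G^{1/2}u\|\,\nu(F)\le B\,\nu(F).$$
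Hence $\kappa\lambda\le BW$. The vector $F_{k+1}-m$ equals $r$ or $-Jp$, so its norm is at most $B\Delta_k$. Its norm is also at most $2\|F\|\le B\|F\|$. Thus $\|F_{k+1}-m\|\le B\ell$. By (5.7) we have $\bar d\le Bd/\sigma$, and therefore
$$\bar d\,\bar\nu(F_{k+1})\le\kappa\lambda+\bar dB\ell\le\Big(B+\frac{B^2}{\sigma\eta}\Big)W,\qquad\bar d\,\eta\,\ell_{k+1}\le\frac{\mu B}{\sigma}W .$$
So $\bar W\le C(\gamma+6\epsilon)^2W$. Because $\epsilon>\epsilon_0$, this implies $\log(\bar W/W)\le-1/2+C\epsilon^2$ for a suitable $C$, and (5.3) holds. ∎

**THEOREM 5.3.** *The estimate (4.8) holds.*

*Proof.* We first bound $\sum\epsilon_k^2$ by the Frobenius norm argument of [2] and [10, Theorem 3.2]. By (2.3) and (4.5),
$$E_{k+1}=E_k(I-\theta_ku_ku_k^T)+Z_k,\qquad\|Z_k\|_F\le K_1h_k,\qquad K_1=(1+\sqrt n)K,$$
and
$$\|E_k(I-\theta_ku_ku_k^T)\|_F^2=\|E_k\|_F^2-\theta_k(2-\theta_k)\|E_ku_k\|^2 .$$
Thus $\|E_k\|_F\le T_k:=\|E_0\|_F+K_1S_k$, and
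$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-(1-\sigma^2)\|E_ku_k\|^2+T_{k+1}^2-T_k^2 .$$
Summation gives $(1-\sigma^2)\sum_{k<N}\|E_ku_k\|^2\le T_N^2$. Since $\sum_{k<N}h_k^2\le S_N^2$, we conclude that
$$\sum_{k<N}\epsilon_k^2\le C(1+S_N)^2. \tag{5.11}$$

Now let $U_k=\log(W_k/f_k)\ge0$. Multiply (5.2) by $f_{k+1}$, and use $f_{k+1}\le f_k\le f_0$ and $f_{k+1}\log(f_k/f_{k+1})\le f_k-f_{k+1}$. The result is
$$\frac{f_{k+1}}{2(1+\lambda_k)}\le(f_kU_k-f_{k+1}U_{k+1})+(f_k-f_{k+1})+Cf_0(\epsilon_k^2+h_k).$$
The first two terms on the right telescope. Replacing $f_{k+1}$ by $f_k$ on the left increases the sum by at most $f_0/2$. Hence (4.8) follows from (5.11). ∎

This completes the proof of Theorem 4.1.

## 6. The Hypotheses of the Convergence Theorem

With special iterations, (II) holds even when $F'(x^*)$ is singular. This part of the theory cannot be recovered by the Levenberg–Marquardt step.

*Example 6.1.* Let $F(\xi_1,\xi_2)=(1+\xi_1^2+\xi_2,\ \xi_2)$, $x_0=0$ and $J_0=I$. The level set is compact. If $x_k=0$ and $J_k$ is diagonal, then $p_k=(s,0)$ for some $s\ne0$, and $F(p_k)=(1+s^2,0)$. The correction is rejected and $J_{k+1}$ is again diagonal. Hence $x_k=0$ for all $k$, whatever the step-bounds. Here $F'(0)$ is singular and $F'(0)^TF(0)=(0,1)$.

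Any positive $\delta$ will do in Theorem 4.1. However, for some admissible constants, convergence to a zero can fail when $\delta=0$, even for a linear problem.

*Example 6.2.* Let $F(x)=x$ on $R^2$, with $\delta=0$, $\beta=1$, $\sigma<1/2<\rho$ and $\rho_2>1/4$. For a state $(x,J)$ write $g=J^Tx=-\omega v$, where $\omega>0$ and $\|v\|=1$. Let $e_1,e_2$ be the coordinate vectors, and put
$$J_*=\begin{pmatrix}1&-1\\0&0\end{pmatrix}.$$
Fix a small $\varepsilon>0$, and consider states with $J$ nonsingular and
$$\|x-e_2\|+\|J-J_*\|+\|v-e_1\|\le\varepsilon,\qquad\|(J-I)v\|\le\omega^{3/2}. \tag{6.1}$$
Since $J_*^Te_2=0$, we have $\omega=O(\varepsilon)$. The constants in the $O$-terms below are absolute, and $\sim$ means that the ratio of the two sides is $1+O(\varepsilon^{1/2})$.

Take $\lambda=2/\omega$, and let the step-bound be the length $h$ of the resulting correction
$$p=\tfrac12\omega^2\big(v-\tfrac12\omega J^TJv+O(\omega^2)\big).$$
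Since $\langle x,Jv\rangle=-\omega$, (6.1) gives $\langle x,v\rangle\sim-\omega$. Also $\langle x,J^TJv\rangle\sim-1$. Hence
$$h\sim\omega^2/2,\qquad-\langle x,p\rangle\sim\omega^3/4,\qquad\psi(x)-\psi(x+p)\sim\omega^3/4,\qquad\pi\sim\lambda h^2\sim\omega^3/2 .$$
The correction is thus accepted, but the iteration is unsuccessful. Furthermore $\chi\lambda h^2=-\langle m,p\rangle\sim\omega^3/4$, so $\theta=1$ and $\tau=\chi\sim1/2$.

Denote the new state by a subscript $+$. We have $u=v+O(\omega)$ and $r=(I-J)p=O(\omega^3)$. Thus $J_+=J+O(\omega)$ and $J_+u=u$. By (5.5), $g_+=-\tau\lambda p+O(\omega^3)$, and so
$$\omega_+\sim\omega/2,\qquad v_+=u+O(\omega^2),\qquad(J_+-I)v_+=O(\omega^2).$$
For small $\varepsilon$ the second inequality in (6.1) is therefore preserved, while $(x,J,v)$ moves by $O(\omega)$.

Now start from
$$x_0=(-\omega_0,1),\qquad J_0=\begin{pmatrix}1&-1\\0&-\omega_0\end{pmatrix},$$
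for which $v=e_1=J_0v$. If $\omega_0$ is small compared with $\varepsilon$, the geometric decrease of $\omega$ keeps (6.1) valid for all $k$. Every iteration is unsuccessful and $\Delta_{k+1}\sim\Delta_k/4$, so (4.4) is satisfied. Yet the iterates stay within $\varepsilon$ of $e_2$.

## 7. Concluding Remarks

Special iterations secure convergence by making $J_k$ approach the Jacobian. Theorem 4.1 does not work in this way. For instance, if $F(x)=x$, $J_0$ is diagonal and $x_0$ lies on a coordinate axis, then all steps are parallel and $n-1$ columns of $J_0$ are never changed. What the proof uses is the determinant safeguard (2.5), together with the identity (5.5) which links it to the Levenberg–Marquardt step.

The correction (4.1) requires more linear algebra than the dogleg step, although no more function values. Under the assumptions of Corollary 4.2 this extra work occurs only finitely often. After that the algorithm is the modified Broyden method of [10, Section 3], at $O(n^2)$ operations per iteration. Our argument gives no useful bound on the length of the initial phase.

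The starting data in Examples 3.2 and 6.2 are special, and the second example uses $\rho>1/2$. We do not know whether, for regular problems, the dogleg method converges from almost every initial matrix. Nor do we know whether this is true of the Levenberg–Marquardt–Broyden method with $\delta=0$.
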